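\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\pa}{\mathfrak{p}}
\newcommand{\wD}{\lozenge}
\newcommand{\bD}{\blacklozenge}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lan}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PML}{\ensuremath{\mathsf{PML}}}
\newcommand{\PSL}{\ensuremath{\mathsf{PSL}}}
\newcommand{\K}{\ensuremath{\mathsf{K}}}
\newcommand{\NP}{\textup{NP}}
\newcommand{\PS}{\textup{PSPACE}}
\newcommand{\NEXP}{\textup{NEXPTIME}}

\title{Poison Modal Logic, Nesting Patterns\\ and the Border of Decidability}
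\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poison modal logic (\PML) describes the Poison Game, which determines whether a finite argumentation framework has a non-empty admissible set. Its satisfiability problem is known to be undecidable. We classify all fragments of \PML, over one accessibility relation, in which an arbitrary prefix-closed set of words prescribes how the standard modality and the poison modality may be nested. Boolean connectives and atoms are unrestricted. An explicit criterion sorts these fragments into three types: undecidable, \NEXP-complete without the finite model property, and in \PS{} with the finite model property. We also show that two non-nested occurrences of the poison modality give undecidability, either at modal depth five, or at unbounded depth with no atom other than the poison atom. These bounds are exact: depth four is \NP-complete, and one occurrence is \PS-complete.
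\end{abstract}

\section{Introduction}

An argumentation framework is a directed graph whose edges are attacks between arguments. A set of arguments is \emph{admissible} if it contains no attack and attacks each of its attackers \cite{Dung}. For finite graphs, Duchet and Meyniel \cite{DM} characterized the existence of non-empty sets of this kind by the \emph{Poison Game}. Two players take turns moving from an argument to one of its attackers, and every argument visited by the opponent is closed to the proponent from then on.

Grossi and Rey \cite{GR} introduced \emph{poison modal logic} (\PML) to reason about this game. It has a standard modality $\wD$, a modality $\bD$ that poisons the state it moves to, and an atom $\pa$ that recognizes poisoned states. Their undecidability theorem concerns $\PML_3$, a variant with three accessibility relations and three poison atoms. For \PML{} itself they showed that the finite model property (FMP) fails, and asked about decidability. Zaffora Blando, Mierzewski and Areces \cite{ZMA} proved it undecidable. This leaves the question of which combinations of moves are responsible.

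\paragraph{Contribution}
We answer this question for every restriction on the order of moves. Given a prefix-closed set $\Pi$ of words over $\{\wD,\bD\}$, consider the formulas whose modalities, read along any branch, spell a word of $\Pi$. We prove that satisfiability for these formulas is undecidable if and only if both of the following hold.
\begin{itemize}[noitemsep]
\item There are at least two positions at which some word of $\Pi$ has a $\wD$ with a $\bD$ somewhere before it.
\item Some word of $\Pi$ has a $\bD$ with a $\wD$ at least three positions later, and some word of $\Pi$ has a $\bD$ at a still earlier position with a $\wD$ somewhere after it.
\end{itemize}
The same holds for finite satisfiability. A second criterion divides the remaining fragments into those that are \NEXP-complete and lack the FMP, and those that are in \PS{} and have it (Theorem~\ref{thm:main}).

We also sharpen the undecidability theorem itself (Theorem~\ref{thm:two}). One relation, two non-nested occurrences of $\bD$ and modal depth five suffice, even on finite undirected graphs. On directed graphs and at unbounded depth, the two occurrences suffice with no atom other than $\pa$. Neither two nor five can be lowered (Corollary~\ref{cor:sharp}).

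\paragraph{Related work}
The closest results are those of \cite{GR,ZMA} and of Du, Liu and Li \cite{DLL}, who study axiomatization and undecidability for poison logics, including the weaker logic \PSL{} of \cite{ZMA}. We claim no novelty for the undecidability of the full logics \PML{} and \PSL. To our knowledge, the classification and the exact thresholds are new.

Undecidability is also known for memory logics \cite{AFFM}, for an atom-free logic that memorizes every state it leaves \cite{Hof}, and for hybrid logic with one state variable \cite{Marx}. Decidable hybrid fragments arise by forbidding the pattern $\square{\downarrow}\square$ \cite{tCF}, or by allowing one variable and at most two modalities between binding and use, as shown by Gor\'in and Schr\"oder \cite{GS}. The importance of distance two is thus known from \cite{GS}. In \PML{} distance alone does not settle the matter, and some decidable fragments allow many poisoned states to be tested at great distance.

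We borrow several techniques: spy points \cite{BS}, collapsing an exponential grid by injectivity and a unique corner \cite{Tob}, and replacing atoms by chains of different lengths \cite{Hal,Hof}.

\paragraph{Outline}
Section~\ref{sec:prelim} recalls \PML{} and the results we use. Section~\ref{sec:frag} defines the fragments and their three types. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} proves the upper bounds and assembles the classification. Section~\ref{sec:concl} lists some open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Syntax \& Semantics}

Formulas are given by
\[
\phi ::= \top \mid p \mid \pa \mid \neg\phi \mid \phi\wedge\phi \mid \wD\phi \mid \bD\phi,
\]
where $p$ ranges over a countably infinite set of atoms. The duals of $\wD$ and $\bD$ are $\square$ and $\blacksquare$. Formulas are interpreted in Kripke models $\M=(W,R,V)$, with the usual clauses and
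\[
(\M,w)\models\bD\phi \iff (\M^\bullet_v,v)\models\phi \text{ for some $v$ with } wRv,
\]
where $\M^\bullet_v$ is $\M$ with $v$ added to $V(\pa)$. We say that $w$ \emph{sees} $v$ if $wRv$. As in \cite{GR}, satisfiability refers to models in which $V(\pa)$ is initially empty.

The logic \PSL{} \cite{ZMA} can be identified with the sublanguage that has no atom $\pa$ and whose modalities are $\bD$ and $\wD_{\mathsf t}\phi:=\wD(\neg\pa\wedge\phi)$.

\subsection{Tilings and Known Complexity Bounds}

Let $v_1=(1,0)$ and $v_2=(0,1)$. A \emph{tile system} is a finite set $T$ with relations $H_1,H_2\subseteq T^2$. A \emph{tiling} of $A\subseteq\Z^2$ is a map $\tau:A\to T$ such that $(\tau(a),\tau(a+v_e))\in H_e$ whenever $e\in\{1,2\}$ and $a,a+v_e\in A$. A tiling of $\Z^2$ is \emph{periodic} if it factors through $\Z_N^2$ for some $N\geq1$. We use the following results.
\begin{enumerate}[label=(F\arabic*)]
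\item\label{F1} The tile systems with no tiling of $\Z^2$ and those with a periodic tiling are recursively inseparable. Some systems tile $\Z^2$ but not periodically (\cite{GK}; see \cite[Section 3.1]{BGG}).
\item\label{F2} Given $T$, a tile $t_0$ and a number $N$ in binary, it is \NEXP-complete to decide whether $\{0,\dots,N-1\}^2$ has a tiling with $t_0$ at the origin \cite[Chapter 20]{Pap}.
\item\label{F3} Satisfiability and finite satisfiability for $\mathsf C^2$, two-variable first-order logic with equality and counting quantifiers, are in \NEXP{} \cite{PH}.
\item\label{F4} The basic modal logic \K{} has the FMP. Its satisfiability problem is \PS-complete \cite{Lad}, and \NP-complete at each fixed modal depth \cite{Hal}.
\end{enumerate}

\section{Fragments of \PML}\label{sec:frag}

This section defines the fragments and the data on which their complexity depends.

\subsection{Patterns \& Tests}

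\begin{definition}[Patterns]
The \emph{pattern} of an occurrence of a subformula is the word of modalities in whose scope it lies, outermost first. Here $\square$ counts as $\wD$, and $\blacksquare$ as $\bD$. The \emph{level} of the occurrence is the length of its pattern.

A \emph{pattern set} is a non-empty prefix-closed set $\Pi\subseteq\{\wD,\bD\}^*$. The fragment $\Lan(\Pi)$ consists of the formulas all of whose patterns lie in $\Pi$. We write $\Pi(\phi)$ for the set of patterns of $\phi$.
\end{definition}

The (finite) satisfiability problem for $\Lan(\Pi)$ is the following.
\begin{description}[noitemsep]
\item[Data:] A formula $\phi\in\Lan(\Pi)$.
\item[Problem:] Does $\phi$ hold at some state of some (finite) model with $V(\pa)=\emptyset$?
\end{description}
Membership in $\Lan(\Pi)$ is a promise on the input, so $\Pi$ need not be computable.

\begin{definition}[Tests]
A pair $(i,k)$ with $i<k$ is a \emph{test} of the word $u=u_1\dots u_k$ if $u_i=\bD$ and $u_k=\wD$. It \emph{starts} at $i$, \emph{ends} at $k$, and has \emph{range} $k-i$. It is \emph{long} if its range is at least $3$. The tests of $\Pi$ are the tests of its words. If $\Pi$ has tests, then $\iota$ denotes their least start and $m$ their least end, so that $\iota<m$. We call $\Pi$ \emph{staggered} if two of its tests have different ends.
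\end{definition}

Tests record which equalities a formula can inspect. A \emph{walk} is a sequence of states, each of which sees the next. An occurrence with pattern $u$ of length $k$ is \emph{true on} the walk $w_0\dots w_k$ if it holds at $w_k$ when exactly the states $w_i$ with $u_i=\bD$ are poisoned. The next fact restates the semantics.

\begin{fact}\label{fact:walk}
An occurrence of $\wD\chi$ or $\bD\chi$ is true on a walk iff $\chi$ is true on some one-step extension of the walk. An occurrence of $\pa$ whose pattern ends in $\bD$ is always true. Any other occurrence of $\pa$ is true on $w_0\dots w_k$ iff $w_k=w_i$ for some test $(i,k)$ of its pattern.
\end{fact}

\begin{fact}\label{fact:words}
Let $(i,k)$ be a test of $u\in\Pi$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\Pi$ has a test $(j,j+1)$ with $i\leq j<k$.
\item $u_j=\bD$ whenever $i\leq j<m$. In particular, $(m-1,m)$ is a test of $\Pi$.
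\item If all tests of $\Pi$ start before $m$, then $u_j=\wD$ whenever $m\leq j\leq k$.
\end{enumerate}
\end{fact}
\begin{proof}
For (a), the word $u_i\dots u_k$ has a factor $\bD\wD$, and $\Pi$ is prefix-closed. In (b), $u_j=\wD$ would give a test $(i,j)$ ending before $m$. The second claim of (b) follows by taking a test that ends at $m$. In (c), $u_j=\bD$ would give the test $(j,k)$.
\end{proof}

\subsection{The Three Types: Definition and Examples}

\begin{definition}[Types]\label{def:types}
A pattern set has
\begin{description}[noitemsep]
\item[type I] if it is staggered and has a long test starting after $\iota$;
\item[type II] if it does not have type I, but is staggered, has a long test, and has a test of range $2$ starting after $\iota+1$;
\item[type III] otherwise.
\end{description}
\end{definition}

\begin{example}
Each set below consists of the prefixes of the words shown.
\[
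\begin{array}{lll}
\text{words} & \text{tests} & \text{type}\\ \hline
\bD\wD\wD,\ \wD\bD\wD\wD\wD & (1,2),(1,3),(2,3),(2,4),(2,5) & \mathrm{I}\\
\bD\wD\bD\wD\wD & (1,2),(1,4),(3,4),(1,5),(3,5) & \mathrm{II}\\
\bD^n\wD \quad(n\text{ fixed}) & (1,n+1),\dots,(n,n+1) & \mathrm{III}\\
\bD\wD,\ \bD^4\wD & (1,2),(1,5),(2,5),(3,5),(4,5) & \mathrm{I}
\end{array}
\]
The last two rows show that the union of two sets of type III can have type I.
\end{example}

\section{Undecidability \& Hardness}\label{sec:lower}

In this section $\Pi$ has type I or II. In both cases it is staggered and has a test of range at least $2$ that starts after $\iota$.

\subsection{Forcing a Spy Point}

We first force a state that is seen by all its relevant successors. By Fact~\ref{fact:walk}, this cannot be the point of evaluation: a fresh copy of that point, with the same successors and no predecessors, satisfies the same formulas.\footnote{The proof sketch for $\PML_3$ in \cite{GR} uses the point of evaluation in this role. Our proofs do not depend on it.} We place the spy at position $\iota$.

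We use \emph{hub sorts} $h_1,\dots,h_{m-1}$ and \emph{colours} $c_g$ for $g\in\Z_7$, together called \emph{sorts}. Each sort has its own atom, and stands for the conjunction of that atom with the negations of the atoms of the other sorts. Put $q=h_\iota$ and $c=\bigvee_g c_g$, and let $\hh$ be the sequence $h_1\dots h_\iota$.

For propositional $\theta$, write $[\theta]\psi$ for $\square(\theta\to\psi)$ and $\dia{\theta}\psi$ for $\wD(\theta\wedge\psi)$. A sequence inside the brackets denotes iteration, and $\theta^n$ is $\theta$ repeated $n$ times. If $\psi$ has no $\bD$ and has depth at most $|u|$, then $\psi^u$ is obtained by replacing the $j$-th $\wD$ on each branch by $u_j$, for all $j$. Thus $\psi^u\in\Lan(\Pi)$ whenever $u\in\Pi$.

A model is \emph{standard} if $R$ is reflexive, some state has colour $c_0$, each hub sort holds at exactly one state, and these \emph{hubs} see and are seen by every state. We call $\Pi$ \emph{exceptional} if $m=\iota+2$ and all its tests start before $m$. A set of type II is never exceptional.

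\begin{lemma}\label{lem:spy}
There is a formula $\sigma\in\Lan(\Pi)$, true throughout every standard model, with the following property. If $(\M,w_0)\models\sigma$, then there is a walk $w_0x_1\dots x_\iota$ in which $x_j$ has sort $h_j$ and such that, writing $s=x_\iota$ and calling the coloured successors of $s$ \emph{cells}:
\begin{enumerate}[label=(\alph*),noitemsep]
\item there is a cell, and every cell sees $s$;
\item unless $\Pi$ is exceptional, $s$ and all cells are reflexive;
\item if $\Pi$ has type II, every successor of a cell that has a different colour is a cell.
\end{enumerate}
\end{lemma}

\begin{proof}
The argument below uses finitely many tests, chosen from $\Pi$ independently of the model. Let $L$ bound their ends, and fix $u'\in\Pi$ of length $m$. Let $\sigma$ be the conjunction of
\begin{equation}\label{eq:start}
\bigl(\dia{h_1\dots h_{m-1}}\top\wedge[\hh]\dia{c_0}\top\bigr)^{u'}
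\end{equation}
and of the finitely many formulas
\begin{equation}\label{eq:rule}
\bigl([\theta_1\dots\theta_{l-1}]\dia{\theta_j}\pa\bigr)^{u}.
\end{equation}
In \eqref{eq:rule}, $u\in\Pi$ has length $l\leq L$, the pair $(j,l)$ is a test of $u$, and $\theta_1,\dots,\theta_{l-1}$ are sorts such that $j=l-1$ or one of $\theta_j,\theta_{l-1}$ is a hub sort.

A standard model clearly satisfies \eqref{eq:start}. On any walk $w_0\dots w_{l-1}$ that meets the guards of \eqref{eq:rule}, the side condition ensures $w_{l-1}Rw_j$. As $w_j$ is poisoned, \eqref{eq:rule} holds too.

Now let $(\M,w_0)\models\sigma$. By \eqref{eq:start} there is a walk $w_0x_1\dots x_{m-1}$ in which $x_j$ has sort $h_j$. Put $s=x_\iota$ and $z=x_{m-1}$. Again by \eqref{eq:start}, there is a cell. The formulas \eqref{eq:rule} give the following rule.
\begin{quote}
Let $(j,l)$ be a test with $l\leq L$. Let $w_0w_1\dots w_{l-1}$ be a walk such that $w_1,\dots,w_{l-1}$ all have sorts, and distinct states among them have distinct sorts. If $j=l-1$, or one of $w_j,w_{l-1}$ has a hub sort, then $w_{l-1}Rw_j$.
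\end{quote}
Indeed, since $u_l=\wD$, the state $w_{l-1}$ sees one of $w_1,\dots,w_{l-1}$ that has the sort of $w_j$, and this can only be $w_j$. In applying the rule we omit $w_0$. We write $x^*$ for as many copies of $x$, possibly none, as bring the number of listed states to $l-1$.

\smallskip\noindent\fbox{Edges from $z$}
The test $(m-1,m)$ and the walk $x_1\dots x_{m-1}$ give $zRz$. A test starting at $\iota$ and the walk $x_1\dots x_{m-1}z^*$ then give $zRs$.

\smallskip\noindent\fbox{The loop at $s$}
Suppose $\Pi$ is not exceptional. If $m=\iota+1$, then $s=z$, so $sRs$. If some test starts at or after $m$, then Fact~\ref{fact:words}(a) gives a test $(j,j+1)$ with $j\geq m$, and the walk $x_1\dots x_{m-1}z^*s$ gives $sRs$.

In the remaining case, $m\geq\iota+3$ and all tests start before $m$. Since $\Pi$ is staggered, some test ends after $m$. By Fact~\ref{fact:words}(b,c), its word has $\bD$ at position $m-1$ and $\wD$ at position $m+1$. So $(m-1,m+1)$ is a test, and the walk $x_1\dots x_{m-1}s$ gives $sRz$. As $m-1\geq\iota+2$, we can now apply the test $(m-1,m)$ to the walk $x_1\dots x_\iota\,z\,z^*s$. This gives $sRs$.

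\smallskip\noindent\fbox{Claims (a) and (b)}
Let $a$ be a cell, and suppose first that $\Pi$ is not exceptional. Take a test $(i,k)$ with $\iota<i\leq k-2$. The walk $x_1\dots x_\iota s^*a$ has $s$ at position $i$, so $aRs$. By Fact~\ref{fact:words}(a) there is a test $(j,j+1)$ with $j>\iota$, and a walk of the same form gives $aRa$.

If $\Pi$ is exceptional, apply Fact~\ref{fact:words}(c) to a test starting at $\iota$. It shows that $(\iota,\iota+2)$ is a test, and the walk $x_1\dots x_\iota a$ gives $aRs$.

\smallskip\noindent\fbox{Claim (c)}
A set of type II has tests $(\iota,l)$ with $l\geq\iota+3$ and $(j,j+2)$ with $j\geq\iota+2$. Let the cell $a$ see a state $b$ of a different colour. The first test and the walk $x_1\dots x_\iota s^*ab$ give $bRs$. The second test and the walk $x_1\dots x_\iota s^*abs$ give $sRb$.
\end{proof}

\subsection{Undecidability for Type I}

We describe the plane by its triangles, since a test of range three can close a triangle. Let $D=\{1,2,4\}\subseteq\Z_7$ and $v_4=(-1,-1)$. Then $1+2+4=0$ in $\Z_7$, and $v_1+v_2+v_4=0$.

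For a tiling $\tau$ of $A\subseteq\Z^2$, let $\mathcal G_\tau$ be the following model on $A$. Two points see each other iff they differ by $\pm v_e$ for some $e\in D$. The point $a=(x,y)$ has colour $x+2y \bmod 7$, and among the atoms $p_t$ for $t\in T$ it satisfies only $p_{\tau(a)}$. Adding $v_e$ adds $e$ to the colour, so a point and its neighbours have pairwise distinct colours.

Let $\mathit{one}$ say that exactly one $p_t$ holds. For $g\in\Z_7$, let $\chi_g$ be the conjunction of
\begin{align}
&\bigwedge_{e\in D}\bigl(\dia{c_{g-e}}\top\wedge[q]\dia{c_{g+e}}[c_g]\pa\bigr),\label{eq:pred}\\
&\bigwedge_{e,e'\in D,\ e\neq e'}[c_{g-e}\,c_{g-e-e'}\,c_g]\pa,\label{eq:tri}\\
&\mathit{one}\wedge\bigwedge_{e\in\{1,2\}}\ \bigwedge_{t\in T}\Bigl(p_t\to[c_{g-e}]\bigvee_{(t',t)\in H_e}p_{t'}\Bigr).\label{eq:tile}
\end{align}

\begin{theorem}\label{thm:undec}
If $\Pi$ has type I, then the unsatisfiable and the finitely satisfiable formulas of $\Lan(\Pi)$ are recursively inseparable, and $\Lan(\Pi)$ lacks the FMP.
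\end{theorem}

\begin{proof}
Fix $u\in\Pi$ with a long test $(i,k)$ such that $i>\iota$. If $\Pi$ is exceptional, then $i=\iota+1$, and by Fact~\ref{fact:words}(c) we may shorten $u$ so that $k=i+3$. For a tile system $T$, put
\[
\phi_T=\sigma\wedge\bigwedge_{g\in\Z_7}\bigl([\hh\;q^{\,i-\iota-1}\,c_g^{\,k-i-2}]\,\chi_g\bigr)^u\ \in\Lan(\Pi).
\]
The guards $c_g$ occupy positions $i,\dots,k-3$, and $\chi_g$ uses the last three positions. We claim that $\phi_T$ is satisfiable iff $T$ tiles $\Z^2$, and finitely satisfiable iff $T$ has a periodic tiling. By \ref{F1}, this proves the theorem.

\smallskip\noindent\fbox{Right-to-left}
Given a tiling $\tau$, add hubs and loops to $\mathcal G_\tau$ to obtain a standard model. A walk that meets the guards in front of $\chi_g$ stays at one point $a$ of colour $g$ from position $i$ on, and $a$ is poisoned because $u_i=\bD$.

In \eqref{eq:pred}, the two diamonds are witnessed by $a-v_e$ and $a+v_e$, and the only successor of $a+v_e$ of colour $g$ is $a$. In \eqref{eq:tri}, the guards determine the walk $a-v_e$, $a-v_e-v_{e'}$, $a$. Formula \eqref{eq:tile} holds because $\tau$ is a tiling. If $\tau$ is periodic, the same construction works on $\Z_N^2$, where $N$ is a common multiple of $7$ and the period.

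\smallskip\noindent\fbox{Left-to-right}
In a model of $\phi_T$, take $s$ and its set $C$ of cells from Lemma~\ref{lem:spy}. Every cell $a$ of colour $g$ is reached by a walk $x_1\dots x_\iota s\dots s\,a\dots a$ that meets the guards in front of $\chi_g$. The repetitions are possible by Lemma~\ref{lem:spy}(b), and none is needed in the exceptional case. So $\chi_g$ is true on this walk.

In \eqref{eq:pred} and \eqref{eq:tri}, the two steps before the guard $c_g$ lead to states that do not have colour $g$. The last step does not poison, since $u_k=\wD$. Hence $[c_g]\pa$ says that every successor of colour $g$ is $a$.

Let $e\in D$. Since $aRs$, formula \eqref{eq:pred} gives a cell $b$ of colour $g+e$ all of whose successors of colour $g$ equal $a$. By \eqref{eq:pred} at $b$, it has such a successor. So $bRa$. Choosing one such $b=f_e(a)$ for each $a$ defines a map $f_e:C\to C$.

Let $e,e',e''$ list $D$ in any order. Then
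\[
f_ef_{e'}f_{e''}(a),\quad f_{e'}f_{e''}(a),\quad f_{e''}(a),\quad a
\]
is a walk with colours $g$, $g-e$, $g-e-e'$, $g$. By \eqref{eq:tri} at its first state, its first and last states are equal. So $f_ef_{e'}f_{e''}$ is the identity for all six orders. It follows that each $f_e$ is a bijection and that $f_1f_2=f_4^{-1}=f_2f_1$.

Fix a cell $a_0$, and let $\tau(x,y)$ be the tile at $f_1^xf_2^y(a_0)$. Since $f_1$ and $f_2$ commute and $f_e(a)$ sees $a$, formula \eqref{eq:tile} shows that $\tau$ tiles $\Z^2$. If $C$ is finite, then $f_1$ and $f_2$ have finite order, and $\tau$ is periodic.
\end{proof}

\subsection{Two Occurrences of the Poison Modality}

When we may choose the patterns, the spy can be forced by a single $\blacksquare$.

\begin{theorem}\label{thm:two}
Consider formulas with two occurrences of the poison modality, neither in the scope of the other. Satisfiability and finite satisfiability are undecidable
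\begin{enumerate}[label=(\alph*),noitemsep]
\item for such formulas of modal depth $5$, and even for those in \PSL;
\item for such formulas, of unbounded depth, with no atom other than $\pa$.
\end{enumerate}
Claim (a) also holds over every class of frames that contains all finite symmetric irreflexive frames, or all finite symmetric reflexive frames.
\end{theorem}

\begin{proof}
\fbox{(a)} Take the formula
\[
\psi_T=\dia{q\,c_0}\top\ \wedge\ [q\,c]\dia{q}\top\ \wedge\ \blacksquare\bigl(q\to[c\,q]\pa\bigr)\ \wedge\ [q]\,\blacksquare\bigwedge_{g\in\Z_7}(c_g\to\chi_g).
\]
In a model of $\psi_T$, the first conjunct gives a state $s$ of sort $q$ with a coloured successor. By the next two conjuncts, every coloured successor of $s$ sees $s$. By the last, each successor $a$ of $s$ of colour $g$ satisfies $\chi_g$ when only $a$ is poisoned. These are the only properties used above to construct the maps $f_e$ and the tiling. So $T$ tiles $\Z^2$.

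Conversely, given a periodic tiling, take the finite version of $\mathcal G_\tau$ and add one state of sort $q$, linked in both directions to all points. Then $\psi_T$ holds at every grid point, by the same verification as before. This is so both without loops and with loops at all states. By \ref{F1}, undecidability follows over each class of frames in the statement.

To rewrite $\psi_T$ in \PSL, note that $\pa$ occurs only in subformulas $[\theta]\pa$, and these are equivalent to $\neg\wD_{\mathsf t}\theta$. At every other $\wD$, either nothing is poisoned or the guard is false at the one poisoned state. So that $\wD$ can be replaced by $\wD_{\mathsf t}$.

\smallskip\noindent\fbox{(b)} Let $r_0,\dots,r_{n-1}$ be the atoms of $\psi_T$ other than $\pa$. Put $\eta_j=\wD^j\top\wedge\square^{j+1}\bot$, and substitute $\wD\eta_j\wedge\neg\eta_{j+1}$ for $r_j$. Poisoning does not affect the substituted formulas. So a model of the result becomes a model of $\psi_T$ when their truth sets are taken as the valuation.

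Conversely, take a finite model of $\psi_T$ constructed in (a). Add states $y_0,\dots,y_{n-1}$ with edges from $y_{j+1}$ to $y_j$, and let an old state see $y_j$ iff it satisfies $r_j$. Every old state begins an infinite walk, so $\eta_j$ holds exactly at $y_j$ for $j<n$, and $\eta_n$ holds nowhere. Hence the formula substituted for $r_j$ holds exactly at the old states satisfying $r_j$. The new states have no sort, and every modality of $\psi_T$ is guarded by sorts. So the substituted formula holds, and \ref{F1} applies again.
\end{proof}

\subsection{Failure of FMP and Hardness for Type II}

Fragments of type II can express that a map between cells is injective. As in \cite{Tob}, this suffices for grids of exponential size.

\begin{proposition}\label{prop:hard}
If $\Pi$ has type II, then $\Lan(\Pi)$ lacks the FMP, and its satisfiability and finite satisfiability problems are \NEXP-hard.
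\end{proposition}

\begin{proof}
Fix $u\in\Pi$ with a test $(i,i+2)$ such that $i\geq\iota+2$. We use formulas of the form
\begin{equation}\label{eq:all}
\sigma\wedge\Bigl([\hh]\dia{c_0}\zeta\ \wedge\bigwedge_{g\in\Z_7}[\hh\;q^{\,i-\iota-1}c_g]\,\xi_g\Bigr)^u,
\end{equation}
where $\zeta$ and the $\xi_g$ have depth at most $2$. By Lemma~\ref{lem:spy}(b), in a model of \eqref{eq:all} the formula $\xi_g$ is true at each cell $a$ of colour $g$, with $a$ the only poisoned coloured state. For $e\in\{1,2\}$ put
\[
\mathit{step}_{g,e}=\dia{c_{g+e}}\top\wedge[c_{g+e}]\bigl(\dia{c_g}\top\wedge[c_g]\pa\bigr).
\]
If this is true at $a$ as part of $\xi_g$, choose a successor $f_e(a)$ of $a$ of colour $g+e$. It is a cell by Lemma~\ref{lem:spy}(c), and $a$ is its unique successor of colour $g$. So $f_e$ is an injective partial map on cells.

\smallskip\noindent\fbox{Failure of FMP}
Take $\xi_g=\mathit{step}_{g,1}$ and $\zeta=[c_6]\bot$. Then $f_1$ is total and injective. Its image omits a cell of colour $0$ with no successor of colour $6$. So there are infinitely many cells. The formula is satisfied by the ray $\mathbb N\times\{0\}$, with edges and colours as in $\mathcal G_\tau$ and with hubs and loops added.

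\smallskip\noindent\fbox{Hardness}
Let $T,t_0,N$ be an instance of \ref{F2}. Use new atoms for the binary digits of a pair of coordinates $X=(X_1,X_2)$. Let $\zeta$ say $X=(0,0)$, and let $\mathit{top}$ say $X=(N-1,N-1)$. Let $\xi_g$ be the conjunction of the following:
\begin{itemize}[noitemsep]
\item $\mathit{one}$, the conditions $X_1,X_2<N$, and $\zeta\to p_{t_0}$;
\item for $e\in\{1,2\}$: if $X_e<N-1$, then $\mathit{step}_{g,e}$ holds, and every successor of colour $g+e$ has coordinates $X+v_e$ and a tile $t'$ with $(t,t')\in H_e$, where $t$ is the current tile;
\item $\mathit{top}\to[q\,c](\mathit{top}\to\pa)$.
\end{itemize}
This can be written in polynomial size and depth $2$. Indeed, each digit $r$ of $X+v_e$ is given by a Boolean formula $\beta$ of polynomial size in the digits of $X$, and is imposed by $(\beta\to[c_{g+e}]r)\wedge(\neg\beta\to[c_{g+e}]\neg r)$.

If $\tau$ solves the instance, then $\mathcal G_\tau$ with coordinates, hubs and loops is a finite model of \eqref{eq:all}. Conversely, take any model. Some cell has coordinates $(0,0)$, so by applying $f_1$ and $f_2$ we find a cell for every pair in the square. At most one cell satisfies $\mathit{top}$, by the third item and Lemma~\ref{lem:spy}(a). If two cells have the same coordinates with $X_e<N-1$, then their images under the injective map $f_e$ have the same coordinates. Downward induction on $X_1+X_2$ now shows that every pair belongs to exactly one cell. The tiles at these cells solve the instance.
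\end{proof}

\section{Decidability}\label{sec:upper}

We now give algorithms that are uniform in the input $\phi$. Until Section~\ref{sec:class}, tests, $\iota$ and $m$ refer to $\Pi(\phi)$, and $d$ is the modal depth of $\phi$. A \emph{modal occurrence} is an occurrence of a subformula $\bigcirc\chi$ with $\bigcirc\in\{\wD,\bD\}$.

If there are no tests, then by Fact~\ref{fact:walk} each $\pa$ can be replaced by $\top$ or $\bot$, and then each $\bD$ by $\wD$. In that case \ref{F4} gives all the bounds below. So we assume that tests exist.

\subsection{Removing the Outer Modalities}

A \emph{$j$-goal} is a Boolean combination of occurrences of level $j$ in $\phi$, each keeping its pattern. No test starts before $\iota$. So for $j\leq\iota$, Fact~\ref{fact:walk} evaluates a $j$-goal at a state $w_j$ using only walks $w_j\dots w_k$, with no reference to earlier states. We may therefore speak of satisfying such a goal at a state. Occurrences of $\pa$ of level at most $\iota$ have constant truth values.

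\begin{lemma}\label{lem:peel}
For $j<\iota$, a $j$-goal is (finitely) satisfiable iff it is made true by a truth assignment to the atoms other than $\pa$ and to the modal occurrences of level $j$ with the following property. For each $\bigcirc\chi$ assigned true, the $(j+1)$-goal
\[
\chi\wedge\bigwedge\{\neg\chi' : \bigcirc'\chi'\text{ is assigned false}\}
\]
is (finitely) satisfiable.
\end{lemma}
\begin{proof}
\fbox{Left-to-right} Read the assignment off a model. \fbox{Right-to-left} Take the disjoint union of pointed models of the $(j+1)$-goals. Add a new state, with the assigned atoms, that sees exactly their distinguished points. By Fact~\ref{fact:walk}, each modal occurrence of level $j$ has its assigned value there.
\end{proof}

Starting from the $0$-goal $\phi$, the lemma gives a nondeterministic recursion of depth $\iota<d$ and branching at most $|\phi|$. Its leaves are $\iota$-goals of size $O(|\phi|)$, all of which must be satisfiable. It thus suffices to prove each of the following for $\iota$-goals: the FMP, membership in \NEXP, membership in \PS{} (by Savitch's theorem), and membership in \NP{} for fixed $d$.

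\subsection{Translation into Two-Variable Logic with Counting}

Fix an $\iota$-goal $G$, to be satisfied at a state $o$. From now on, walks have the form $w_\iota\dots w_k$ with $w_\iota=o$. As a notational convention we put $w_{\iota-1}=o$.

Call an occurrence of $\pa$ of level $k$ \emph{returning} if $k-2>\iota$ and $(k-2,k)$ is a test of its pattern. A \emph{local description} of a model assigns a binary relation $P$ to each occurrence of $\pa$ of level $k\geq\iota$, so that the occurrence is true on a walk iff
\[
P(w_{k-1},w_k),\quad\text{or}\quad\text{the occurrence is returning and } w_k=w_{k-2}.
\]
Suppose that all long tests start at $\iota$. Then a test ending at $k$ starts at $\iota$, $k-2$ or $k-1$. By Fact~\ref{fact:walk}, all models then share one local description, in which $P(z,t)$ is $\top$ or a possibly empty disjunction of $t=o$ and $t=z$.

Take a binary predicate $B_\psi$ for each modal occurrence $\psi$ of level at least $\iota$. An occurrence or goal $\chi$ of level at least $\iota$ is a Boolean combination of atoms and modal occurrences. Define $\chi^-(z,t)$ by replacing, in this combination, each ordinary atom $p$ by $p(t)$, each modal occurrence $\psi$ by $B_\psi(z,t)$, and each $\pa$ by its $P(z,t)$. Define $\chi^+(z,t)$ in the same way, except that returning occurrences of $\pa$ become $\top$. For $\psi=\bigcirc\chi$, consider
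\begin{equation}\label{eq:B}
B_\psi(y,z)\ \leftrightarrow\ \bigl(zRy\wedge\chi^+(z,y)\bigr)\vee\exists t\,\bigl(t\neq y\wedge zRt\wedge\chi^-(z,t)\bigr).
\end{equation}
Read as definitions from the inside out, these equivalences interpret the $B_\psi$ in any model with a local description.

\begin{lemma}\label{lem:B}
Take a model with a local description and with relations $B_\psi$. Suppose that, for every modal occurrence $\psi$ of level $j\geq\iota$ and every walk $w_\iota\dots w_j$, the equivalence \eqref{eq:B} holds at $(y,z)=(w_{j-1},w_j)$. Then $G$ is true at $o$ iff $G^-(o,o)$ holds.
\end{lemma}
\begin{proof}
We show by induction on $\psi=\bigcirc\chi$ that $\psi$ is true on $w_\iota\dots w_j$ iff $B_\psi(w_{j-1},w_j)$ holds. Extend the walk by a successor $t$. By the induction hypothesis and the local description, the truth value of $\chi$ on the extension is that of $\chi^+(w_j,t)$ if $t=w_{j-1}$, and that of $\chi^-(w_j,t)$ otherwise. So the right-hand side of \eqref{eq:B} says that $\chi$ is true on some extension. The lemma follows from the case $j=\iota$.
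\end{proof}

\begin{proposition}\label{prop:C2}
Satisfiability and finite satisfiability are in \NEXP{} for the formulas all of whose long tests start at $\iota$.
\end{proposition}
\begin{proof}
Use the shared local description, and name $o$ by a unary predicate that holds at exactly one state. By Lemma~\ref{lem:B}, the goal $G$ is satisfiable on the same domains as the conjunction of $G^-(o,o)$ with the universal closures of \eqref{eq:B}. For any $\theta(z,t)$ we have
\[
\exists t\,(t\neq y\wedge\theta(z,t))\ \leftrightarrow\ \exists^{\geq2}t\,\theta(z,t)\vee\bigl(\exists t\,\theta(z,t)\wedge\neg\theta(z,y)\bigr).
\]
On the right, the bound variable $t$ can be renamed $y$. This yields a $\mathsf C^2$ sentence of polynomial size. Now apply \ref{F3} and Lemma~\ref{lem:peel}.
\end{proof}

\subsection{Tree-Like Models for Type III}

Suppose $\Pi(\phi)$ has type III. By Definition~\ref{def:types}, at least one of the following cases applies. We fix one.
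\begin{enumerate}[label=(\Alph*),noitemsep]
\item There are no long tests.
\item Every test starts at $\iota$, has range $1$, or equals $(\iota+1,\iota+3)$.
\item Every test ends at $m$.
\end{enumerate}
We measure the \emph{height} of a node in a rooted tree so that the root has height $\iota$, its children have height $\iota+1$, and so on. A model on such a tree is \emph{tree-like} if each node sees all its children, and every other edge leads from a node to itself or to an ancestor. In case (C) we also require that these other edges leave only nodes of height $m-1$. The root plays the role of $o$.

\begin{lemma}\label{lem:tree}
If $G$ is satisfiable, then it is true at the root of a tree-like model.
\end{lemma}
\begin{proof}
Let $G$ be true at $o$ in $\M$, and consider the tree of walks from $o$. For a walk $\pi$, call the following non-empty prefixes \emph{available}:
\begin{itemize}[noitemsep]
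\item in case (A), $\pi$ itself and its parent, if it has one;
\item in case (B), all of them, including $\pi$;
\item in case (C), all of them if $\pi$ has height $m-1$, and none otherwise.
\end{itemize}
Let $t$ be a successor of the last state of $\pi$. Define $\pi\cdot t$ as the longest available prefix ending in $t$ if there is one, and as the extension $\pi t$ otherwise. Let $\mathcal U$ consist of the walks generated from $(o)$ by this operation. Its edges lead from $\pi$ to $\pi\cdot t$, and each node has the atoms of its last state. Every node other than the root first arises as an extension of its parent, so $\mathcal U$ is tree-like.

Taking last states is a bijection from the walks $\pi_\iota\dots\pi_k$ of $\mathcal U$ to the walks $w_\iota\dots w_k$ of $\M$. By Fact~\ref{fact:walk}, it suffices to show that each occurrence of $\pa$ has the same value on corresponding walks. Clearly $\pi_k=\pi_i$ implies $w_k=w_i$. We check the other direction.

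\smallskip\noindent\fbox{Case (A)}
If $w_k=w_{k-1}$, then $\pi_k=\pi_{k-1}$. Suppose next that $w_k=w_{k-2}$. The node $\pi_{k-1}$ is $\pi_{k-2}$ itself, a child of it, or its parent. In the first two situations, $\pi_{k-2}$ is the longest available prefix of $\pi_{k-1}$ ending in $w_k$, since a child never has the same last state as its parent. In the third, $\pi_{k-2}$ was generated as $\pi_{k-1}\cdot w_k$. So $\pi_k=\pi_{k-2}$ in all three.

\smallskip\noindent\fbox{Case (B)}
The nodes of $\mathcal U$ are walks without repetitions, so $w_k=o$ implies $\pi_k=\pi_\iota$. Tests of range $1$ are handled as in (A). For the test $(\iota+1,\iota+3)$, note that $\pi_{\iota+1}$ is the root or a child of the root. So $\pi_{\iota+2}$ is $\pi_{\iota+1}$ itself, a child of it, or its parent, and the argument of (A) applies.

\smallskip\noindent\fbox{Case (C)}
An occurrence of $\pa$ whose pattern has a test is of level $m$. By Fact~\ref{fact:words}(b), the positions of $\bD$ in that pattern form an interval $i,\dots,m-1$. For $j<m$ we have $\pi_j=(w_\iota,\dots,w_j)$. If $w_m$ is among $w_i,\dots,w_{m-1}$, then the longest prefix of $\pi_{m-1}$ ending in $w_m$ is among $\pi_i,\dots,\pi_{m-1}$. This prefix is $\pi_m$.
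\end{proof}

\begin{proposition}\label{prop:pspace}
The formulas $\phi$ for which $\Pi(\phi)$ has type III have the FMP. Their satisfiability problem is in \PS, and in \NP{} at each fixed modal depth.
\end{proposition}
\begin{proof}
In cases (A) and (B), use the shared local description. In case (C), a walk in a tree-like model descends along a branch until position $m-1$. So an occurrence of $\pa$ whose tests are $(i,m),\dots,(m-1,m)$ is true iff the height of $w_m$ lies between $i$ and $m-1$, inclusive. All other occurrences of $\pa$ are constant. This gives a local description of every tree-like model in terms of heights.

A \emph{certificate} is a tree-like model of height at most $d$ in which every node has at most $2|\phi|$ children, together with values of the $B_\psi$ on all edges and on the pair $(o,o)$, such that:
\begin{itemize}[noitemsep]
\item $G^-(o,o)$ holds;
\item \eqref{eq:B} holds whenever $(y,z)$ is an edge or is $(o,o)$, and the height of $z$ is at most the level of $\psi$.
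\end{itemize}
These conditions use only the recorded values. The state at position $j$ of a walk has height at most $j$. So by Lemma~\ref{lem:B}, a certificate is a finite model of $G$.

Conversely, let $G$ be satisfiable. Take the model of Lemma~\ref{lem:tree} and define the $B_\psi$ by \eqref{eq:B}. Select nodes as follows, starting with the root. For each selected $z$ of height less than $d$ and each modal occurrence $\bigcirc\chi$ of level at least $\iota$, select two children $t$ with $\chi^-(z,t)$, or all such children if there are fewer than two. Restrict all relations to the selected nodes.

The values of $\chi^+$ and $\chi^-$ do not change. Modal occurrences have level less than $d$, so it remains to check that the existential quantifier in \eqref{eq:B} keeps a witness when $z$ has height less than $d$. A witness that is $z$ or an ancestor of $z$ has been selected. If a witness is an unselected child, then two other suitable children have been selected, and one of them differs from $y$. So the restriction is a certificate. This proves the FMP. For fixed $d$, certificates have polynomial size and can be checked in polynomial time, which gives the \NP{} bound.

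For arbitrary $d$, guess a certificate depth first. Keep in memory the nodes of the current branch and all their children, with their atoms, the edges among them and the values on these edges. This takes polynomial space. The ends of every edge lie on a common branch, so we guess an edge and its values when the deeper end is created. We check \eqref{eq:B} at $(y,z)$ when the deeper of $y$ and $z$ is visited and its children have been guessed. At that moment $z$ is on the current branch, so $y$ and all successors of $z$ are in memory. Savitch's theorem and Lemma~\ref{lem:peel} complete the proof.
\end{proof}

\subsection{Classification}\label{sec:class}

\begin{theorem}\label{thm:main}
Let $\Pi$ be any pattern set. The following statements hold both for satisfiability and for finite satisfiability in $\Lan(\Pi)$.
\begin{enumerate}[label=(\roman*)]
\item If $\Pi$ has type I, the problem is undecidable.
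\item If $\Pi$ has type II, the problem is \NEXP-complete.
\item If $\Pi$ has type III, the problem is in \PS. It is \NP-complete if $\Pi$ is finite. It is \PS-complete if, for every $n$, a word of $\Pi$ of length $n$ can be computed in time polynomial in $n$.
\end{enumerate}
Moreover, $\Lan(\Pi)$ has the FMP iff $\Pi$ has type III.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:undec} and Proposition~\ref{prop:hard} give (i), the lower bound in (ii), and the failure of the FMP for types I and II.

Enlarging a pattern set preserves its tests and cannot increase $\iota$. So every superset of a set of type I has type I, and every superset of a set of type II has type I or II. Now let $\phi\in\Lan(\Pi)$, so that $\Pi(\phi)\subseteq\Pi$. If $\Pi$ has type III, then so does $\Pi(\phi)$, and Proposition~\ref{prop:pspace} applies. If $\Pi$ has type II, then $\Pi(\phi)$ has type II or III, and Proposition~\ref{prop:C2} or~\ref{prop:pspace} applies accordingly.

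Every fragment contains propositional logic and is therefore \NP-hard. Finally, a basic modal formula $\psi$ without $\pa$ is equivalent to $\psi^u$ for every sufficiently long $u\in\Pi$. This gives the \PS{} lower bound by \ref{F4}.
\end{proof}

\begin{corollary}\label{cor:sharp}
The formulas of modal depth at most $4$ have the FMP and an \NP-complete satisfiability problem. The formulas with at most one occurrence of the poison modality have the FMP and a \PS-complete satisfiability problem.
\end{corollary}
\begin{proof}
Types I and II both require a test ending at or after $\iota+4\geq5$. Both also require two tests with different starts, which one occurrence of $\bD$ cannot provide. So Proposition~\ref{prop:pspace} applies in both cases. The lower bounds are those of \ref{F4}.
\end{proof}

\begin{remark}
The two restrictions of Theorem~\ref{thm:two} cannot be imposed together. With bounded depth and a fixed finite set of atoms, Boolean normalization at each level reduces every formula to one of finitely many, so satisfiability is decidable.
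\end{remark}

\section{Discussion \& Conclusions}\label{sec:concl}

\subsection{Orders of Play}

A single word can be read as an order of play between a player who poisons and one who does not. The formulas for winning positions in \cite{GR} follow the alternating order $\bD\wD\bD\wD\dots$ of the Poison Game. The prefixes of this word of length at most five form a set of type III. The sixth letter adds the long test $(3,6)$, and the set then has type I. So satisfiability for formulas that follow the order of the game is \NP-complete up to five moves, and undecidable from three full rounds on. By contrast, if one player poisons $n$ times and the other then moves once, satisfiability is \NP-complete for every fixed $n$.

\subsection{Conclusions}

Undecidability in \PML{} comes from a long test together with an earlier poisoning that supplies a spy point, provided that tests end at two different positions. Every pattern set lacking this combination gives a decidable fragment.

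We leave three questions open. First, our fragments are closed under negation. A finer classification would distinguish boxes from diamonds in negation normal form, as in \cite{tCF}. Second, our upper bounds apply to \PSL, but Lemma~\ref{lem:spy} uses standard moves onto poisoned states, which \PSL{} forbids. Its depth threshold is also five, yet its classification by patterns may differ. Third, Theorem~\ref{thm:two}(b) uses directed chains, and we do not know whether it holds on undirected graphs.

\end{document}
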